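# Online Learning Can Be Absorbed by Elimination Singularities Far from Overlaps in Gaussian RBF Networks

Claude

*Autonomous unpublished manuscript*

**We study elimination singularities far from any overlap of hidden units, a case left open by Wei, Zhang, Cousseau, Ozeki, and Amari (2008). Student and teacher are gaussian radial basis function networks of fixed common width σ. Inputs are standard gaussian, outputs carry gaussian noise, and the learning rate η is constant and below an explicit bound. For σ < 1, online learning can be absorbed: the output weights cross zero forever, the centers separate and escape, and the output tends to zero. This has positive probability from every state with distinct centers in dimension at least two, and probability one for a single unit. If the teacher's weights are positive, absorption has probability zero for σ > 1, and it never occurs in the averaged equation. For every width and network size, almost surely only exp(O(√log T)) of the first T iterates beat the zero network by a fixed margin.**

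## 1 Introduction

A layered network loses identifiability when two hidden units coincide (an overlap singularity) or when an output weight vanishes (an elimination singularity). Fukumizu and Amari (2000) showed that overlaps produce lines of critical points, which may be partly attractive. Wei et al. (2008) described learning near these lines through the averaged learning equation, and argued that online noise eventually releases the parameter. They left open the dynamics near elimination singularities far from overlaps.

Much of the later theory also concerns overlaps and their vicinity (Amari et al., 2018; Tsutsui, 2020; Ding, Li, & Sun, 2026). Martinelli et al. (2025) found channels to infinity in which units merge while their weights diverge. Guo et al. (2018) examined the singularities of radial basis function (RBF) networks numerically.

Noise is now known to change the destination of learning. It can favor overlaps (Sato, Tsutsui, & Fujiwara, 2022), and it can stabilize an invariant set when it outweighs the curvature there (Ziyin et al., 2022; Chen et al., 2023). Closest to our mechanism is the drift caused by output noise near a manifold of minima, which reduces the mean squared gradient of the output (Blanc et al., 2020; Damian, Ma, & Lee, 2021; Li, Wang, & Arora, 2022). For coercive losses, Azizian et al. (2024) showed that learning with a small constant rate concentrates near critical points in the long run.

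Our trap is neither an invariant set nor a set of minima, and we treat the exact discrete algorithm over an infinite horizon. Under the assumptions of section 2.1, we prove the following.

1. For teachers with positive weights, the averaged equation is never absorbed (theorem 1).
2. For σ < 1, online learning is absorbed with positive probability from distinct centers in dimension at least two, and almost surely for one unit (theorem 2). Under gaussian initialization, the probability is at least a fixed power of 1/log(1/η) for small η (corollary 1).
3. The threshold σ = 1 is sharp for teachers with positive weights (theorem 3).
4. For every width, online learning spends almost all of its time without a fixed advantage over the zero network (theorem 4).

Thus neither the description by the averaged equation nor the eventual release by noise extends to far elimination singularities. The proofs use supermartingale tests in the tradition of Lamperti (1960). HaoChen et al. (2021) used related potentials for output noise in quadratically parameterized regression.

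Section 2 sets up the model, section 3 establishes the threshold, and section 4 gives the lower bounds on plateaus. Section 5 concludes.

## 2 Learning Paradigm in Gaussian Networks

**2.1 Model and Online Learning.** For $x\in\mathbb R^n$, put
$$\phi(x,\mu)=\frac1{\sqrt{2\pi}}e^{-|x-\mu|^2/2\sigma^2},\qquad f(x,\theta)=\sum_{i=1}^k w_i\phi(x,\mu_i),\qquad f_0(x)=\sum_{l=1}^L w^0_l\phi(x,\nu_l).$$
The width is fixed, and $\theta=(w_i,\mu_i)_{i\le k}$. The teacher $f_0$ is *positive* if $L\ge1$ and all $w_l^0>0$.

Each step uses a fresh example $x\sim N(0,I)$, $y=f_0(x)+\varepsilon$, with independent noise $\varepsilon\sim N(0,\tau^2)$, $\tau>0$. Write $e=y-f(x,\theta)$, $\phi_i=\phi(x,\mu_i)$, and $d_i=(x-\mu_i)/\sigma^2$. Gradient descent on $e^2/2$ has increments
$$\Delta w_i=\eta e\phi_i,\qquad \Delta\mu_i=\eta e\,w_i\phi_id_i. \tag{2.1}$$
Throughout, we assume
$$0<\eta\le\min(1/k,\,1/\tau^2),\qquad\text{so that}\quad\lambda:=\eta\tau^2/2\le1/2. \tag{2.2}$$
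The values used by Wei et al. are $n=k=2$, $\sigma=0.5$, $\eta=0.05$, and $\tau^2=0.02$, which satisfy this condition.

We write $\langle\cdot\rangle$ for the average over $x$ and $\|\cdot\|$ for the associated $L^2$ norm. The symbol $\mathbb E\Delta F$ denotes the expected one-step change of $F$ from the current state. The generalization error is $E(\theta)=\frac12\|f_0-f\|^2$, and the zero network has error $E_\emptyset=\frac12\|f_0\|^2$. Positive constants $c,C$ may change from line to line.

**2.2 Gaussian Integrals.** Put $a=1/(\sigma^2+2)<1/2$ and $b=a/\sigma^2$. For a center $\mu$, let $r=|\mu|$, $\hat\mu=\mu/r$, and $\rho=\sqrt{1+r^2}$. Completing the square gives
$$K(\mu,\nu):=\langle\phi(\cdot,\mu)\phi(\cdot,\nu)\rangle=\sqrt{\kappa(\mu)\kappa(\nu)}\;e^{-b|\mu-\nu|^2/2},\qquad \kappa(\mu)=\kappa(0)e^{-ar^2}. \tag{2.3}$$
We abbreviate $\kappa_i=\kappa(\mu_i)$. The teacher acts on a unit through $G(\mu)=\sum_lw_l^0K(\mu,\nu_l)$. With $\bar G=\sum_l|w_l^0|K(\mu,\nu_l)$, we have
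$$\nabla G=-(a+b)G\mu+O(\bar G),\qquad \frac{K(\mu,\nu_l)}{\kappa(\mu)}=\exp\Big(\frac{a-b}2r^2+O(1+r)\Big). \tag{2.4}$$
If $\sigma<1$, then $a<b$ and $\bar G\le C\kappa e^{-cr^2}$. If $\sigma>1$ and the teacher is positive, then $G/\kappa\to\infty$ as $r\to\infty$. This is the source of the threshold.

**2.3 The Far Zone.** For $0<\alpha\le1$ and $q\ge1$, define
$$\mathcal Z(\alpha,q)=\{\theta:\ r_i\ge2,\ \ |w_i|\le r_i^q,\ \ |\hat\mu_i-\hat\mu_j|\ge\alpha\ \text{ for all } i \text{ and all } j\ne i\}.$$
A trajectory is *absorbed* if every $r_i\to\infty$ and the trajectory eventually stays in some $\mathcal Z(\alpha,q)$. In that case
$$\|w_i\phi_i\|\to0,\qquad |\mu_i-\mu_j|\to\infty\quad(i\ne j),\qquad E\to E_\emptyset .$$
It is *absorbed with crossings* if, in addition, every $w_i$ takes both signs infinitely often. Each unit then recedes along its elimination singularity $\{w_i=0\}$ and never stops crossing it. We do not require the weights themselves to converge.

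**2.4 Equations of Learning in the Far Zone.** For a function $F(w,\mu)$, with $\nabla$ acting on $\mu$, define
$$\begin{aligned}\mathcal LF={}&-w\,\partial_wF+aw^2\,\mu\cdot\nabla F\\&+\lambda\big[\partial_w^2F-2aw\,\mu\cdot\nabla\partial_wF+a^2w^2\,\mu^T(\nabla^2F)\mu+bw^2\operatorname{tr}\nabla^2F\big],\\ \mathcal TF={}&G\,\partial_wF+w\,\nabla G\cdot\nabla F.\end{aligned}$$
The operator $\mathcal L$ describes a unit that fits pure noise, and $\mathcal T$ is the pull of the teacher. The appendix proves the following expansion, which becomes accurate at large distances even for fixed $\eta$.

**Lemma 1.** *Let $\theta\in\mathcal Z(\alpha,q)$ and $F\in C^3$. Suppose the first derivatives of $F$ at $(w_i,\mu_i)$ are bounded by $Nr_i^q$, and its second and third derivatives are everywhere bounded by $N\eta^{-1}(1+|w|+|\mu|)^q$. Then*
$$\mathbb E\Delta F(w_i,\mu_i)=\eta\,[\kappa_i\mathcal LF+\mathcal TF+O(NR)],\qquad R=\sum_j\kappa_je^{-c_0r_j^2}.$$
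*If $\sigma<1$, then also $\mathcal TF=O(NR)$. The constant $c_0>0$ and the implied constants do not depend on $\eta$, $\theta$, or $F$. They depend on the teacher only through upper bounds on $L$, $|w_l^0|$, and $|\nu_l|$.*

We also use the theorem of Robbins and Siegmund (1971), in the following form obtained by stopping.

**(RS)** Let $Y,A,B$ be nonnegative functions of the state, with $\mathbb E\Delta Y\le A-B$ on a set $S$. Consider the event that $\theta_t\in S$ for all large $t$ and $\sum_tA(\theta_t)<\infty$. Almost surely on this event, $Y(\theta_t)$ has a finite limit and $\sum_tB(\theta_t)<\infty$.

## 3 Dynamics of Learning

**3.1 Averaged Dynamics.** Let the teacher be positive, and consider $\dot\theta=-\partial E/\partial\theta$. Solutions exist for all $t\ge0$, because $\int|\dot\theta|^2dt\le E(\theta_0)$. We show that none satisfies both
$$E\ge E_\emptyset\ \text{ for all }t,\qquad \sum_iw_i^2\kappa_i\le2\|f\|^2\ \text{ for all large }t. \tag{3.1}$$
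Under condition 3.1,
$$\frac d{dt}\frac12\sum_iw_i^2=E_\emptyset-E-\frac12\|f\|^2\le-\frac12\|f\|^2 .$$
So the weights are bounded and $\int\|f\|^2dt<\infty$. For large $t$, the Cauchy–Schwarz inequality gives
$$\frac d{dt}\frac{w_i|w_i|}2=|w_i|G(\mu_i)+O(\|f\|^2),$$
and hence $\int|w_i|G(\mu_i)\,dt<\infty$. By equation 2.4 and the bound $\|\phi_id_i\|\le C(1+r_i)\sqrt{\kappa_i}$,
$$|\dot\mu_i|\le C(1+r_i)\big(|w_i|G(\mu_i)+\|f\|^2\big).$$
Therefore $\mu_i$ is bounded. But then $\dot w_i\ge c-\|f\|$, so $w_i\ge ct-C\sqrt t-C$, a contradiction.

An absorbed trajectory would satisfy condition 3.1. Indeed, its error decreases to $E_\emptyset$, and the matrix $(e^{-b|\mu_i-\mu_j|^2/2})$ tends to the identity.

When $k=1$, the second part of condition 3.1 always holds, so the error falls below $E_\emptyset$. If also $L=1$, then
$$E-E_\emptyset=\frac\kappa2\Big(w-\frac G\kappa\Big)^2-\frac{G^2}{2\kappa},\qquad \frac{G^2}\kappa=Ce^{-b|\mu-\nu_1|^2}.$$
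Sublevel sets below $E_\emptyset$ are compact, and the teacher is their only critical point. We have proved the following.

**Theorem 1.** *For a positive teacher and any $k$, $n$, and $\sigma$, no trajectory of the averaged equation is absorbed. If $k=L=1$, every trajectory converges to the teacher.*

**3.2 Online Dynamics: Narrow Units.** Let $\sigma<1$, and allow teacher weights of either sign.

*Step 1: A potential for one unit.* Put
$$V(w,\mu)=\frac{e^{\delta h(w)}+Me^{-\delta w^2}}{r},\qquad h(w)=\log\big(1+(w^2-1)^2\big),\qquad M=\sqrt{1+\log(1/\eta)},$$
where $0<\delta\le1/8$. Both $u=h$ and $u=-w^2$ satisfy $|u'|\le C|w|$ and $u''\le-2+Cw^2$. For $F=e^{\delta u}/r$, direct calculation gives
$$\frac{\mathcal LF}F=-\delta wu'-aw^2+\lambda\Big[\delta u''+\delta^2u'^2+2a\delta wu'+2a^2w^2+\frac{(3-n)bw^2}{r^2}\Big].$$
Since $2\lambda a^2\le a/2$, the right side is at most $-2\lambda\delta-(a/2-C\delta-b/r^2)w^2$. Fix $\delta$ with $C\delta\le a/8$. For $r^2\ge8b/a$, we obtain
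$$\mathcal LV\le-c_1(\eta+w^2)V,\qquad c_1=\min(\delta\tau^2,a/4). \tag{3.2}$$
Note also that
$$1/r\le V\le\big(C\sqrt{1+|w|}+Me^{-\delta w^2}\big)/r. \tag{3.3}$$

*Step 2: A potential for the network.* Suppose that initially $r_i\ge2$ and that the initial directions $\omega_i=\hat\mu_i$ are at least $3\alpha$ apart. Let $\chi(r)\in[0,1]$ be smooth, equal to 0 for $r\le1$ and to 1 for $r\ge2$. With $V_i=V(w_i,\mu_i)$ and $D_i=|\hat\mu_i-\omega_i|^2$, define
$$\Phi_i=\chi(r_i)(V_i+D_i)+1-\chi(r_i),\qquad\Phi=\sum_i\Phi_i,\qquad S=\{\Phi\le\beta\},$$
where $\beta<\min(1/2,\alpha^2)$. In this step, $o(1)$ refers to $\beta\to0$, uniformly in $\eta$ and in $\theta\in S$.

On $S$ we have $r_i\ge1/\beta$, and the directions are at least $\alpha$ apart. Since $h\ge\log(w^4/2)$ and $e^{\delta h(w_i)}\le r_i$, we also have $|w_i|\le r_i^{1/\delta}$. Thus $S\subset\mathcal Z(\alpha,1/\delta)$.

The first derivatives of $\Phi_i$ on $S$ are $O(1+|w_i|)$, because $V_i\le1$. Its second and third derivatives are everywhere $O(M(1+|w|))$, and $M\le1/\eta$. So lemma 1 applies with $N$ independent of $\eta$.

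Next we claim that, for small $\beta$,
$$e^{-c_0r_i^2/2}\le\eta+w_i^2\quad\text{on }S.$$
This is clear if $|w_i|\ge1$. Otherwise $V_i\le\beta$ forces $r_i\ge M/(2\beta)$, and the left side is at most $e^{-M^2}\le\eta$. Since $r_ie^{-c_0r_i^2/2}=o(1)$ and $V_i\ge1/r_i$, the claim gives
$$R=o(1)\sum_i\kappa_i(\eta+w_i^2)V_i. \tag{3.4}$$

Finally, $D_i$ is constant along rays and does not depend on $w_i$. Hence
$$\mathcal LD_i=\lambda bw_i^2\operatorname{tr}\nabla^2D_i=O(w_i^2/r_i^2)=o(1)\,w_i^2V_i.$$
Combining this with equations 3.2 and 3.4, we find for sufficiently small $\beta$ that
$$\mathbb E\Delta\Phi\le-\frac{c_1\eta}2\sum_i\kappa_i(\eta+w_i^2)V_i\quad\text{on }S. \tag{3.5}$$

*Step 3: Absorption.* By the maximal inequality for nonnegative supermartingales, the trajectory stays in $S$ forever with probability at least $1-\Phi(\theta_0)/\beta$. On this event, (RS) and equations 3.3 to 3.5 give
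$$\sum_t\kappa_i/r_i<\infty,\qquad\sum_tR<\infty.$$
The first sum forces $r_i\to\infty$, so the trajectory is absorbed.

*Step 4: Crossings.* On the same event, suppose that $w_i\ge0$ for all large $t$. Take a nonnegative $C^3$ function $F(w)$, with bounded derivatives, that equals $2+w-e^{-w}$ for $w\ge0$. There,
$$\mathcal LF=-w(1+e^{-w})-\lambda e^{-w}\le-\lambda .$$
Lemma 1 and (RS) show that $w_i$ is bounded and $\sum_t\kappa_i<\infty$. Lemma 1 also gives $\mathbb E\Delta\log\rho_i\le C(\kappa_iw_i^2+R)$ on $S$. By (RS), $\rho_i$ has a finite limit, contradicting step 3. The case $w_i\le0$ is symmetric.

On $S$ we also have $\|f\|\le\sum_ir_i^{1/\delta}\sqrt{\kappa_i}$, which is small when $\beta$ is small. Steps 1 to 4 therefore prove the following.

**Lemma 2.** *Let $\sigma<1$, $0<\alpha\le1$, and $\gamma>0$. There is $\beta>0$, independent of $\eta$, with the following property. Suppose that initially all $r_i\ge2$ and the directions are at least $3\alpha$ apart. Then, with probability at least $1-\beta^{-1}\sum_iV_i(\theta_0)$, learning is absorbed with crossings and $\|f(\cdot,\theta_t)\|\le\gamma$ for all $t$.*

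*Step 5: Reaching the trap.* Let $n\ge2$ or $k=1$, and let the initial centers be distinct. After one step, almost surely all weights are nonzero and the centers remain distinct, because for given $x$ only finitely many values of $e$ violate this.

For the second step, choose $x$ so that the vectors $x-\mu_i$ are nonzero and pairwise nonparallel, and let $\varepsilon\to\infty$. By equation 2.1, the new $|w_i|$ and $r_i$ are both of exact order $\varepsilon$, and the new directions tend to distinct limits. Equation 3.3 gives $V_i\to0$. Hence an open set of examples leads to states where the probability in lemma 2 exceeds $1/2$.

*Step 6: One unit.* Let $k=1$, and let $p(\theta)$ be the probability of absorption with crossings. By lemma 2, $p\ge1/2$ on the open set $\mathcal O=\{r>2,\ V<\beta/2\}$. The probability of being in $\mathcal O$ after two steps is positive by step 5, and it is lower semicontinuous in $\theta$ by Fatou's lemma. So $p$ is bounded away from zero on bounded sets.

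Using $|G|\le C\kappa$ and $\eta\le1$, we get
$$\mathbb E\Delta(w^2)=2\eta w(G-w\kappa)+\eta^2\,\mathbb E[(y-w\phi)^2\phi^2]\le\eta\kappa\,(-w^2+C|w|+C).$$
This is at most $-\eta\kappa$ when $|w|$ exceeds some $W$.

Suppose a trajectory never enters $\mathcal O\cup\{|w|\le W\}$. By (RS), $w$ is bounded and $\kappa\to0$. Then $V\to0$, so the trajectory enters $\mathcal O$ after all. Thus this union is reached almost surely. Since $\{|w|\le W\}\setminus\mathcal O$ is bounded, $\inf p>0$.

Absorption with crossings is a shift-invariant event, so Lévy's zero-one law says that $p(\theta_t)$ converges to its indicator. The indicator must therefore equal one.

**Theorem 2.** *Let $\sigma<1$, and let $\eta$ satisfy condition 2.2. If $n\ge2$, then for every $k$, every teacher, and every initial state with distinct centers, online learning is absorbed with crossings with positive probability. If $k=1$, this happens with probability one, for every $n$ and every initial state.*

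**Remark 1.** Take $k=L=1$, a positive teacher, and $\sigma<1$. The averaged equation learns the teacher from every initial state. Online learning converges to the zero function almost surely, however small $\eta$ is, even if it starts at the teacher.

**3.3 Online Dynamics: Wide Units.** Now let $\sigma>1$, let the teacher be positive, and fix $\eta$. Choose $\psi\ge0$ with
$$\psi'(w)=(a+b)w-\frac b4\sqrt{1+w^2},$$
and put $U=\log\rho+\psi(w)$. The derivatives $\psi''$ and $\psi'''$ are bounded, and $w\psi'\ge(a+3b/4)w^2-b/4$. In this subsection, $o(1)$ refers to $r\to\infty$, uniformly in $w$.

For large $r$, equation 2.4 gives
$$\mathcal TU=G\,[\psi'-(a+b+o(1))w]\le-bG/8. \tag{3.6}$$
For $r\ge1$, we have $\mu^T(\nabla^2\log\rho)\mu\le0$ and $\operatorname{tr}\nabla^2\log\rho\le n/\rho^2$. Consequently,
$$\mathcal LU\le-w\psi'+(a+o(1))w^2+C\le C$$
for large $r$. When all $r_i$ are large and $\theta\in\mathcal Z(\alpha,q)$, lemma 1 yields
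$$\mathbb E\Delta\sum_iU(w_i,\mu_i)\le\eta\sum_i\big(C\kappa_i-bG(\mu_i)/8\big)\le0.$$
By (RS), this sum of potentials converges on trajectories that remain in that region, which excludes $r_i\to\infty$. Taking the union over rational $\alpha$ and $q$ shows that absorption has probability zero.

For $k=1$, we can remove the restriction on $w$. Split $\Delta\mu$ into $\Delta_1=\eta wy\phi d$ and $\Delta_2=-\eta w^2\phi^2d$. Since $\rho$ is 1-Lipschitz, and the square root and logarithm are concave,
$$\Delta\log\rho\le\frac{\mu\cdot\Delta_1}{\rho^2}+\frac{|\Delta_1|^2}{2\rho^2}+\frac{|\Delta_2|}\rho .$$
By equation A.1, the last two terms have total expectation $\eta\kappa w^2(\lambda a^2+a+o(1))$. Here $\lambda a^2\le b/2$. Since $\langle\phi^4\rangle=o(\kappa)$, Taylor's formula gives
$$\mathbb E\Delta\psi\le\eta\,\psi'(w)(G-w\kappa)+\eta\kappa\,(C+o(1)w^2).$$
Adding these estimates and using equation 3.6, we obtain
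$$\mathbb E\Delta U\le\eta\big[-bG/8+C\kappa-(b/4-o(1))\kappa w^2\big]\le-\eta\kappa$$
for all $w$ and all $r$ beyond some $r_0$.

For $r\le r_0$, use $\psi(w)=c_\pm w^2+O(1+|w|)$ for $\pm w\ge0$, where $c_\pm>0$. The new weight is $(1-\eta\phi^2)w+\eta y\phi$. Hence, as $|w|\to\infty$,
$$\mathbb E\Delta\psi\le-c_\pm\eta\kappa w^2+O(|w|),\qquad\mathbb E\Delta\log\rho\le O(\log|w|).$$
So $\mathbb E\Delta U\le-\eta\kappa$ outside a compact set. A trajectory that eventually avoided this set would, by (RS), have both $U$ bounded and $\kappa\to0$, which is impossible.

**Theorem 3.** *Let $\sigma>1$, let the teacher be positive, and let $\eta$ satisfy condition 2.2. For every $k$, $n$, and initial state, absorption has probability zero. If $k=1$, learning almost surely returns to a fixed compact set infinitely often.*

## 4 Plateau Phenomena Far from Overlaps

**4.1 Permanent Plateau.** One might expect a small learning rate to make immediate capture exponentially unlikely. However, $V$ depends on $\eta$ only through $M$, and a moderately large initial weight cancels this factor.

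Let the coordinates of $\theta_0$ be independent standard gaussians, and put $m=\sqrt{\delta^{-1}\log M}$. Consider the event that all $w_i$ and $r_i$ lie in $[m,m+1]$ and, if $k\ge2$, that the directions lie in $k$ fixed, separated spherical caps. For small $\eta$, its probability is at least $e^{-Cm^2}=M^{-C/\delta}$. On this event, equation 3.3 gives $V_i=O(m^{-1/2})$, which tends to zero with $\eta$. Lemma 2 now gives the following lower bound.

**Corollary 1.** *Let $\sigma<1$, let $n\ge2$ or $k=1$, and let the initial state be standard gaussian. For every $\gamma>0$ there is $C$ such that, for all small $\eta$,*
$$\Pr\Big(\text{learning is absorbed and }\sup_t\|f(\cdot,\theta_t)\|\le\gamma\Big)\ge\big(\log(1/\eta)\big)^{-C}.$$

A single unit can also be lost while the others work. Unit $k$ obeys the one-unit learning rule with the current teacher $f_0-\sum_{i<k}w_i\phi_i$. While the other units stay in a compact set, these teachers obey common bounds. Equation 3.5 then holds for unit $k$ alone, and we can stop the supermartingale when the others leave that set.

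**Corollary 2.** *Let $\sigma<1$ and $\gamma>0$, and let units $1,\dots,k-1$ start in a compact set $Q$. There is $\beta>0$, independent of $\eta$, with the following property. If initially $r_k\ge2$, then with probability at least $1-V_k(\theta_0)/\beta$ we have $\|w_k\phi_k\|\le\gamma$ until the other units first leave $Q$.*

For a bounded initial weight, a distance of order $\sqrt{\log(1/\eta)}$ is therefore enough to lose a unit.

**4.2 A Lower Bound for Every Width.** Wide units can return, but we now show that they do so rarely. Let $\sigma$, $k$, $n$, the teacher, and $\theta_0$ be arbitrary. Constants in this subsection may depend on $\eta$.

Fix $\Lambda\ge1$. Call a state *active* if some unit has $r_i\le\Lambda$, or has $|w_i\phi(x_0,\mu_i)|\ge1/\Lambda$ at some $|x_0|\le\Lambda$. In an inactive state, $|f|\le k/\Lambda$ on the ball of radius $\Lambda$. So for given $\gamma>0$ and large enough $\Lambda$, every state with $E<E_\emptyset-\gamma$ is active.

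*Step 1: Distant units freeze.* Let $T$ be large. Let $\mathcal G_t$ be the event that $|x|,|\varepsilon|\le C_1\sqrt{\log T}$ for all examples before time $t$. Choose $C_1$ so that $\Pr(\mathcal G_T)\ge1-T^{-2}$. Since $\eta\sum_i\phi_i^2\le1$,
$$\Delta\sum_iw_i^2\le\eta(2ef+e^2)\le\eta y^2.$$
Thus on $\mathcal G_t$, for $t\le T$, all weights so far are at most $T$ in absolute value, and all errors $e$ so far are $O(T)$.

Choose $\ell=C_2\sqrt{\log T}$ so that $\phi(x,\mu)(1+|x-\mu|/\sigma^2)\le T^{-4}$ whenever $|x|\le C_1\sqrt{\log T}$ and $|\mu|\ge\ell-1$. Call a unit *frozen* once it has had $r_i\ge\ell$, and let $N_t$ be the number of frozen units.

On $\mathcal G_t$, induction shows that a frozen unit has moved by $O(T^{-2})$ per step since it froze. It therefore remains beyond radius $\ell-1$, and its output is at most $T^{-3}$ on $|x|\le C_1\sqrt{\log T}$.

*Step 2: A large output can freeze a unit.* Call a state *loaded* if $|w_j\phi(x_0,\mu_j)|\ge\sqrt\ell$ for some $j$ and some $|x_0|\le\sqrt\ell$. On $\mathcal G_t$, this unit $j$ is not yet frozen.

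If $|x_0-\mu_j|\le3$, take $x$ in the shell $1\le|x-\mu_j|\le2$. Otherwise take $x$ in the unit ball centered one unit from $x_0$ toward $\mu_j$. Either choice has probability at least $e^{-C\ell}$ and gives $|w_j\phi_jd_j|\ge c\sqrt\ell$.

Given such an $x$, the new center has the form $z+\varepsilon v$ with $|v|\ge c\sqrt\ell$. Its norm is at least $\ell$ when $\varepsilon\,z\cdot v\ge0$ and $|\varepsilon|\ge\ell/|v|$. Hence unit $j$ freezes in one step with probability at least $e^{-C\ell}$.

*Step 3: An active state can become loaded.* Suppose unit $i$ makes the state active, and the state is not loaded. Then $r_i<\sqrt\ell/2$. Otherwise, moving $x_0$ one unit toward $\mu_i$ would raise the output of unit $i$ to at least $e^{c\sqrt\ell}/\Lambda>\sqrt\ell$. Evaluating the output at $\mu_i$ now shows $|w_i|\le\sqrt{2\pi\ell}$.

Take $|x-\mu_i|\le\ell^{-2}$ and $\varepsilon\in[C_3\sqrt\ell,\,C_3\sqrt\ell+1]$. This has probability at least $e^{-C\ell}$ and respects the bounds defining $\mathcal G_{t+1}$. Since $|f(x)|\le k\sqrt\ell$, a large enough $C_3$ makes the new weight at least $\sqrt{2\pi\ell}$. The center moves by only $O(1/\ell)$, so the new state is loaded.

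*Step 4: Counting.* On $\mathcal G_t$, with $t<T$ and $\theta_t$ active, the conditional probability that $N_{t+2}>N_t$ is at least $e^{-C\ell}$. But $\sum_t(N_{t+2}-N_t)\le2k$. Therefore
$$\sum_{t<T}\Pr(\theta_t\text{ is active})\le2ke^{C\ell}+T^{-1}. \tag{4.1}$$
Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ turn this into an almost sure bound with a larger constant.

Every compact set consists of active states for some $\Lambda$. So from every initial state, the expected fraction of time spent in a compact set tends to zero. By dominated convergence, a stationary distribution would give every compact set mass zero, which is impossible. We conclude as follows.

**Theorem 4.** *Let $\eta$ satisfy condition 2.2. For every $\sigma$, $k$, $n$, teacher, initial state, and $\gamma>0$, there is $C$ such that, almost surely for all large $T$,*
$$\#\{t<T:\ E(\theta_t)<E_\emptyset-\gamma\}\le\exp\big(C\sqrt{\log T}\big).$$
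*Moreover, online learning has no stationary distribution.*

**Remark 2.** Theorem 4 and the almost sure part of theorem 2 are asymptotic statements. For small $\eta$, a network that has reached a good minimum may remain there for a very long time. Corollaries 1 and 2 describe losses that are present from the first step.

## 5 Conclusion

In the gaussian model studied here, elimination singularities far from overlaps support a plateau that never ends. Output noise keeps a weight fluctuating about zero, and these fluctuations push the center outward. When the units are narrower than the input distribution, the teacher's pull decays too quickly to resist. For positive teachers, this absorption is absent both for wider units and in the averaged equation.

We have not proved that absorption is almost sure for $k\ge2$. We have also not treated the critical width $\sigma=1$, absorption for $n=1$ with $k\ge2$, or teachers of mixed sign in theorems 1 and 3. Trainable widths and decreasing learning rates lie outside our assumptions.

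## Appendix: One-Step Expansion in the Far Zone

Reweighting the input distribution by $\phi_i\phi_j/K(\mu_i,\mu_j)$ gives the law $N(a(\mu_i+\mu_j),a\sigma^2I)$. In particular, under the weight $\phi_i^2/\kappa_i$,
$$x\sim N(2a\mu_i,\,a\sigma^2I),\qquad d_i\sim N(-a\mu_i,\,bI). \tag{A.1}$$

We first show that, for every fixed $p$ and a sufficiently small $c_0$, the following quantities are $O(R)$ on $\mathcal Z(\alpha,q)$:
$$(r_i+r_j)^p\langle(1+|x|)^p\phi_i\phi_j\rangle\ \ (j\ne i),\qquad r_i^p\langle(1+|x|)^p\phi_i^2\,\phi(\cdot,z)\rangle\ \ (z=\mu_i\text{ or }\nu_l). \tag{A.2}$$
The first is at most $C(r_i+r_j)^{2p}K(\mu_i,\mu_j)$. In the far zone,
$$|\mu_i-\mu_j|^2\ge(r_i-r_j)^2+\alpha^2r_ir_j\ge\frac{\alpha^2}2(r_i^2+r_j^2).$$
Equation 2.3 and the inequality of arithmetic and geometric means give the claim. For the second quantity, the mean of $x$ in equation A.1 is at distance at least $cr_i-C$ from $z$, because $0<2a<1$. This quantity is therefore $O(\kappa_ie^{-cr_i^2})$.

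The increment of $(w_i,\mu_i)$ is $\xi=\eta e\phi_iv$, where $v=(1,w_id_i)$. We expand $F$ to second order in $\xi$.

*First order.* Write
$$e=\varepsilon+f_0-w_i\phi_i-\sum_{j\ne i}w_j\phi_j.$$
The noise contributes zero, and $f_0$ contributes $\eta\mathcal TF$. By equation A.1, the term $-w_i\phi_i$ contributes $\eta\kappa_i$ times the first-order part of $\mathcal LF$. The other units contribute $O(\eta NR)$ by equation A.2.

*Second order.* We have $\mathbb E[e^2\mid x]=\tau^2+(f_0-f)^2$. By equation A.1, the term $\tau^2$ contributes $\eta\kappa_i$ times the second-order part of $\mathcal LF$. The rest contributes $O(\eta NR)$ by equation A.2, since
$$(f_0-f)^2\le C\Big(\sum_l\phi(x,\nu_l)+\sum_jw_j^2\phi_j\Big).$$

*Remainder.* The Taylor remainder is at most $CN\eta^{-1}|\xi|^3(1+|w_i|+r_i+|\xi|)^q$. For fixed $p\ge3$,
$$\mathbb E[|\xi|^p\mid x]\le C\eta^2\phi_i^3\,|v|^p\Big(1+\sum_j|w_j|^p\phi_j\Big).$$
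Equation A.2 bounds the expected remainder by $O(\eta NR)$.

Finally, if $\sigma<1$, equation 2.4 gives $|\mathcal TF|\le CNr_i^{2q+1}\bar G(\mu_i)=O(NR)$, after decreasing $c_0$ if necessary. This proves lemma 1. ∎
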